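\documentclass[11pt]{article}
\usepackage[a4paper,margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{teo}{Theorem}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\eps}{\varepsilon}
\newcommand{\re}{\operatorname{Re}}

\title{\textbf{Uniform polynomial stability without observability for viscous approximations of a class of second order evolution equations}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the midpoint scheme with numerical viscosity $\nu A^2$ for linear second order evolution equations whose damping operator is bounded or satisfies a trace inequality. For $(\Delta t)^{2+\alpha}\le\nu\le(\Delta t)^2$ and data in the domain of the generator, the discrete energy is $O(t^{-2/\alpha})$ uniformly in $\Delta t$ if and only if the continuous energy is $O(t^{-2/\alpha})$. No observability inequality and no gap condition are assumed. The exponent $2+\alpha$ cannot be increased for any such system whose rate is exact. We also treat logarithmic rates, Galerkin discretizations in space under a second lower bound on $\nu$, and, with a bounded viscosity operator, all damping operators that are bounded on the form domain.
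\end{abstract}

\section{Introduction}

Let $X$ and $Y$ be complex Hilbert spaces; real spaces are covered by complexification. Let $\cA$ be a positive self-adjoint operator in $X$ with bounded inverse. Put $V=D(\cA^{1/2})$, with $\|v\|_V=\|\cA^{1/2}v\|_X$, and let $V'$ be its dual with respect to the pivot space $X$. Given $\cB\in\mathfrak L(Y,V')$, we are interested in the damped equation
\begin{equation}\label{eq}
\ddot w(t)+\cA w(t)+\cB\cB^*\dot w(t)=0,\qquad w(0)=w_0,\quad \dot w(0)=w_1 .
\end{equation}
The energy space is $H=V\times X$, with norm $\|\cdot\|$. In terms of $z=(w,\dot w)$, the energy is $E(t)=\frac12\|z(t)\|^2$ and (\ref{eq}) reads $\dot z=Gz$, $z(0)=z_0=(w_0,w_1)$, where
$$
G=A-BB^*,\qquad A=\begin{pmatrix}0&I\\-\cA&0\end{pmatrix},\qquad B=\begin{pmatrix}0\\ \cB\end{pmatrix},\qquad B^*=(0,\cB^*).
$$
Here $A$ is skew-adjoint with domain $D(\cA)\times V$, and $D(G)=\{(w,v)\in V\times V:\cA w+\cB\cB^*v\in X\}$. As usual, $A$ and its functions are extended to the extrapolation space $D(A)'$. We have
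\begin{equation}\label{inv}
\re\langle Gz,z\rangle=-\|B^*z\|_Y^2,\qquad G^{-1}(f,g)=\big(-\cA^{-1}(g+\cB\cB^*f),\,f\big),
\end{equation}
so $G$ generates a contraction semigroup.

By a \emph{rate} we mean a continuous nondecreasing function $r:[0,\infty)\to[1,\infty)$ with $r(1)=1$ and $r(2t)\le c_r\,r(t)$ for some constant $c_r$. Our stability assumption on (\ref{eq}) is
\begin{equation}\label{dec}
\|e^{tG}z_0\|\le \frac{C_0}{r(t)}\,\|Gz_0\|,\qquad t\ge0,\quad z_0\in D(G).
\end{equation}
The main example is $r_\alpha(t)=\max(1,t)^{1/\alpha}$, $\alpha>0$, which corresponds to $E(t)=O(t^{-2/\alpha})$. Logarithmic rates are allowed as well. The question is whether a numerical scheme satisfies (\ref{dec}) with the same rate and with a constant independent of the discretization.

For exponentially stable systems with bounded $\cB$, Ervedoza and Zuazua \cite{EZ} obtained uniform exponential decay by adding the viscosity $(\Delta t)^2A^2$ to the midpoint scheme. Unbounded feedbacks with a bounded transfer function are considered in \cite{BH}, again for exponential decay. The work closest to ours is that of Hajjej \cite{H}, which concerns the same scheme and bounded $\cB$. It starts from the weakened observability inequality
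\begin{equation}\label{obs}
\int_0^T\|B^*e^{tA}z_0\|_Y^2\,dt\ge c\,\big\||A|^{-1-2\beta}z_0\big\|^2 ,
\end{equation}
which implies (\ref{dec}) with $r=r_\alpha$ and $\alpha=2+4\beta$, by \cite{AT}. Theorem 3.1 of \cite{H} deduces the uniform bound $O(t^{-1/(1+2\beta)})$ for the discrete energy from a discrete version of (\ref{obs}), and that version is established under gap conditions on the spectrum of $A$.

Observability inequalities have also been transferred to filtered time-discrete solutions by other methods \cite{EZ2,H2}. Uniform decay is proved in \cite{ANVW} for space discretizations under a generalized gap condition, and in \cite{APT} for nonlinear dampings under observability assumptions. However, polynomial stability does not imply (\ref{obs}) for any $\beta$; see Section 4.1. Uniform polynomial decay without observability is one of the open problems listed in \cite[Section 3.5]{T}. Unbounded damping, weaker gap conditions and full discretization are left open in \cite[Section 5]{H}. Without viscosity, the exponent $\alpha$ in general deteriorates to $2+\alpha$ even for a fixed time step; see \cite{W} and the references there.

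We improve the theorem of \cite{H} in four ways.

\medskip
i) For the scheme of \cite{EZ,H} and bounded $\cB$, the estimate (\ref{dec}) is \emph{equivalent} to its uniform discrete counterpart, for every rate $r$. No observability, gap or compactness assumption is made.

\medskip
ii) The same holds for unbounded $\cB$ satisfying the trace inequality
\begin{equation}\label{tr}
\|\cB^*v\|_Y^2\le K_B\|v\|_X\|v\|_V,\qquad v\in V .
\end{equation}
Some restriction of this kind is necessary: for a beam damped by a boundary moment, the scheme converges to the undamped equation. With a bounded viscosity operator, the equivalence holds for every $\cB\in\mathfrak L(Y,V')$.

\medskip
iii) For $r=r_\alpha$, the viscosity coefficient $(\Delta t)^2$ can be lowered to $(\Delta t)^{2+\alpha}$. This order is optimal for \emph{every} system that satisfies (\ref{tr}) and whose rate is exact.

\medskip
iv) The decay estimate extends to Galerkin discretizations of accuracy $\eps$. For $r=r_\alpha$ it suffices that the viscosity coefficient be also at least $\eps^{(4+2\alpha)/(3+\alpha)}$, and an example shows that this order is optimal for general subspaces. No relation between $\Delta t$ and $\eps$ is needed if $\cB$ or the viscosity operator is bounded.

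\medskip
As in \cite{EZ,H}, we treat low and high frequencies separately, but we estimate the resolvent of the damped scheme. The link between resolvent growth and decay comes from \cite{BD,BT,RSS}; see \cite{MN} for families of semigroups. Dissipativity is used to control $B^*$ in resolvent equations as in \cite{CPSST}, and the combination of a time cut-off with Plancherel's theorem is in the spirit of \cite{BZ}. Resolvent conditions for conservative systems were transferred to Galerkin spaces in \cite{E,M}, and Lemma \ref{lres}(2) is a damped analogue of those results. The two main new steps are Proposition \ref{pres}, which shows that viscosity does not spoil a resolvent bound, and Lemma \ref{lreg}, which handles data that are smooth for $G$ but not for $A$.

Section 2 contains the resolvent estimates. The main result and its optimality are proved in Section 3. Section 4 gives applications, and Section 5 lists some remaining questions.

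From now on $h=\Delta t$ and $t_k=kh$. The positive constants $c,C$ may depend on the system (\ref{eq}), on $C_0$ and $r$, and on the constant $K$ in (\ref{visc}). They never depend on the time step, the viscosity coefficient or the Galerkin space. We omit the subscript of the norm of $Y$.

\section{Resolvent estimates for discrete systems}

We treat the time-discrete and fully discrete cases together. Let $W$ be a finite dimensional subspace of $V$. Define $\cA_W$ on $W$ by $\langle\cA_Wv,v'\rangle_X=\langle v,v'\rangle_V$ for $v,v'\in W$, and let $\cB_W^*=\cB^*|_W$. This is again a system of the form (\ref{eq}), with energy space $H_W=W\times W$ and operators $A_W,B_W,G_W$. It inherits the bounds on $\cB$, including (\ref{tr}), with the same constants. Let $P$ be the orthogonal projection of $H$ onto $H_W$. The accuracy of $W$ is measured by
$$
\eps=\|(I-P)G^{-1}\| .
$$
We also allow $W=V$, meaning that space is not discretized. Then $H_W=H$, $G_W=G$, $P=I$ and $\eps=0$.

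By (\ref{inv}), $\langle G^{-1}(f,g),(f',g')\rangle=\langle f,g'\rangle_X-\langle g,f'\rangle_X-\langle\cB^*f,\cB^*f'\rangle_Y$, and the same formula holds for $G_W$. Let $J(w,v)=(w,-v)$, which commutes with $P$. It follows that
\begin{equation}\label{sym}
G^*=JGJ,\qquad G_W^{-1}=PG^{-1}|_{H_W},\qquad \|G^{-1}(I-P)\|=\eps .
\end{equation}

For $0<h\le1$, $0<\nu\le1$ and $\tau\in\{h,1\}$, the scheme is
\begin{equation}\label{sch}
\left\{\begin{aligned}
&\frac{\tilde z^{k+1}-z^k}{h}=G_W\Big(\frac{z^k+\tilde z^{k+1}}2\Big),\\
&\frac{z^{k+1}-\tilde z^{k+1}}{h}=-\cD\tilde z^{k+1},\qquad \cD=-\nu A_W^2(I-\tau\nu A_W^2)^{-1},\\
&z^0=Pz_0,
\end{aligned}\right.
\end{equation}
and the discrete energy is $E^k=\frac12\|z^k\|^2$. For $\tau=h$, the second line is equivalent to
$$
\frac{z^{k+1}-\tilde z^{k+1}}{h}=\nu A_W^2z^{k+1}.
$$
Thus \emph{the scheme of \cite{EZ,H} is the case $\tau=h$, $\nu=h^2$, $W=V$.} For $\tau=1$ we have $\|\cD\|\le1$; bounded viscosity operators of this form also go back to \cite{EZ}. We shall work under any one of the following assumptions.
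\begin{itemize}
\item[(H1)] $\tau=h$ and $\cB\in\mathfrak L(Y,X)$.
\item[(H2)] $\tau=h$, $\nu\le h^2$, and (\ref{tr}) holds.
\item[(H3)] $\tau=1$.
\end{itemize}

\begin{rem}\label{rtr}
Inequality (\ref{tr}) holds for bounded $\cB$, and for the trace map $H^1(\Omega)\to L^2(\partial\Omega)$ of a bounded Lipschitz domain. It also holds whenever $B^*$ is an admissible observation operator for $e^{tA}$. Indeed, in that case $\|B^*z\|\le C\rho^{-1/2}\|(\rho-A)z\|$ for $\rho>0$ bounded away from $0$, and one takes $z=(0,v)$ and $\rho=\|v\|_V/\|v\|_X$.
\end{rem}

\emph{In computations that take place entirely in $H_W$ we drop the index $W$.} We have $\cD=d(|A|)$, where $d(\sigma)=\nu\sigma^2/(1+\tau\nu\sigma^2)$. Hence $\cD$ commutes with $J$, and
$$
0\le\cD\le\tau^{-1}\le h^{-1},\qquad \|\cD^{1/2}A^{-1}\|\le\nu^{1/2}.
$$
The operator $A^{-1}B$ is bounded from $Y$ to $H$, with norm at most $\|\cB\|_{\mathfrak L(Y,V')}$. The interaction between damping and viscosity is measured by
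$$
\kappa=\|\cD^{1/2}A^{-1}B\|^2=\|B^*A^{-1}\cD^{1/2}\|^2 .
$$
Inequality (\ref{tr}) gives $\|B^*z\|^2\le K_B\|z\|\|Az\|$ on $D(A)$. Therefore
\begin{equation}\label{kap}
\kappa\le C\nu\ \text{ under (H1)},\qquad \kappa\le K_B(\nu/\tau)^{1/2}\ \text{ under (\ref{tr})},\qquad \kappa\le C\ \text{ under (H3)}.
\end{equation}
In particular $\kappa\le C$ under each of (H1)--(H3). Every $x\in D(G)$ satisfies $x=A^{-1}Gx+A^{-1}BB^*x$, and so
\begin{equation}\label{key}
\|\cD^{1/2}x\|\le\nu^{1/2}\|Gx\|+\kappa^{1/2}\|B^*x\| .
\end{equation}

The scheme reads $z^{k+1}=Sz^k$, where
$$
S=Q\cC,\qquad Q=I-h\cD,\qquad \cC=(I+\tfrac h2G)(I-\tfrac h2G)^{-1}
$$
are contractions. We put $L=(S-I)/h$. To $z\in H_W$ we associate $\tilde z=\cC z$ and $y=\frac12(z+\tilde z)=(I-\frac h2G)^{-1}z$. Then $\|y\|\le\|z\|$ and
\begin{equation}\label{L}
z=y-\tfrac h2Gy,\qquad \tilde z=y+\tfrac h2Gy,\qquad Lz=Gy-\cD\tilde z=QGy-\cD z .
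\end{equation}
From (\ref{inv}) and $I-Q^2\ge h\cD$ we get the energy inequality
$$
\|z\|^2-\|Sz\|^2\ge2h\|B^*y\|^2+h\|\cD^{1/2}\tilde z\|^2 .
$$
If $|\zeta|=1$ and $(\zeta-S)z=hf$, its left side is at most $2h\|f\|\|z\|$. Hence
\begin{equation}\label{dis}
2\|B^*y\|^2+\|\cD^{1/2}\tilde z\|^2\le2\|f\|\|z\| .
\end{equation}

We wish to bound
$$
N(s)=h\,\|(e^{ihs}-S)^{-1}\|,\qquad |s|\le\pi/h .
$$
Boundary points of a spectrum are approximate eigenvalues. Thus a lower bound for $e^{ihs}-S$, or for $i\omega-G$ with $\omega$ real, already implies invertibility. We begin with the systems in continuous time. The first part of the next lemma is the argument of \cite{BD}.

\begin{lem}\label{lres}
\begin{enumerate}
\item Assume (\ref{dec}) and put $C_1=2(C_0+1)$. If $T\ge1$ and $|\omega|\le r(T)/(2C_0)$, then $\|(i\omega-G)^{-1}\|\le C_1T$.
\item Suppose that $\|(i\omega-G)^{-1}\|\le M$ with $M\ge1$, and that $\eps^2|\omega|(1+|\omega|)^2M\le\frac12$. Then $\|(i\omega-G_W)^{-1}\|\le3M$.
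\end{enumerate}
\end{lem}

\begin{proof}
(1) Let $f=(i\omega-G)z$. Integrating the derivative of $e^{-i\omega t}e^{tG}z$ over $[0,T]$ gives
$$
\|z\|\le\|e^{TG}z\|+T\|f\|\le\frac{C_0}{r(T)}\big(|\omega|\|z\|+\|f\|\big)+T\|f\|\le\tfrac12\|z\|+(C_0+T)\|f\| .
$$

(2) Let $R=(i\omega-G)^{-1}$ and $f=(i\omega-G_W)z$. Put $x=G^{-1}G_Wz$ and $x'=(I-P)x$. By (\ref{sym}), $x=z+x'$ and $\|G^{-1}x'\|\le\eps\|x'\|\le\eps^2\|G_Wz\|$. Moreover $(i\omega-G)x=f+i\omega x'$ and $R=(i\omega R-I)G^{-1}$. Therefore
$$
\|z\|\le\|x\|\le M\|f\|+|\omega|(1+|\omega|)M\eps^2\big(|\omega|\|z\|+\|f\|\big)\le M\|f\|+\tfrac12\big(\|z\|+\|f\|\big).\qedhere
$$
\end{proof}

The following proposition requires none of (H1)--(H3).

\begin{pro}\label{pres}
\begin{enumerate}
\item Let $|s|\le1/h$ and $\omega=\frac2h\tan\frac{hs}2$. If $\|(i\omega-G_W)^{-1}\|\le M$ with $M\ge1$, then
$$N(s)\le C\big((1+\kappa)M+\nu s^2M^2\big).$$
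\item For $0<|s|\le\pi/h$ we have $N(s)\le C\big(1+(\nu s^2)^{-1}\big)$.
\end{enumerate}
\end{pro}

\begin{proof}
Let $\zeta=e^{ihs}$ and $(\zeta-S)z=hf$.

\medskip\noindent\textbf{Low frequencies.} Put $\gamma=(1+\zeta)/2$ and $R=(i\omega-G)^{-1}$. Then $|\gamma|\ge\frac12$, $|\omega|\le2|s|$ and $\zeta-1=ih\gamma\omega$. By (\ref{L}),
\begin{equation}\label{cay}
(\zeta-\cC)z=h\gamma(i\omega-G)y .
\end{equation}
On the other hand $(\zeta-\cC)z=h(f-\cD\tilde z)$ and $2\gamma z=2y+(\zeta-\cC)z$. Thus
$$
\gamma y=R(f-\cD\tilde z),\qquad \gamma z=y+\tfrac h2(f-\cD\tilde z).
$$
Since $h\|\cD^{1/2}\|\le1$, this gives $\|z\|\le5M\|f\|+(1+4\|R\cD^{1/2}\|)\|\cD^{1/2}\tilde z\|$. By (\ref{dis}) and Young's inequality,
$$
\|z\|\le C\big(M+\|R\cD^{1/2}\|^2\big)\|f\| .
$$
Now $R^*=J(-i\omega-G)^{-1}J$. Hence $\|(-i\omega-G)^{-1}\|\le M$ and $\|R\cD^{1/2}\|=\|\cD^{1/2}(-i\omega-G)^{-1}\|$. If $x=(-i\omega-G)^{-1}g$ with $\|g\|=1$, then $\|Gx\|\le1+|\omega|M$ and $\|B^*x\|^2=\re\langle g,x\rangle\le M$. So (\ref{key}) yields
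\begin{equation}\label{RD}
\|R\cD^{1/2}\|\le\nu^{1/2}(1+|\omega|M)+(\kappa M)^{1/2},
\end{equation}
which proves (1).

\medskip\noindent\textbf{High frequencies.} Put $\rho=|s|/4$, so that $|\zeta-1|\ge2h\rho$. Let $\Pi$ be the spectral projection of $|A|$ on $[0,\rho]$. By (\ref{L}),
$$
\frac{\zeta-1}h\,z=f+Ay-BB^*y-\cD\tilde z .
$$
We apply $\Pi$ and use $\|\Pi A\|\le\rho$, $\|\Pi B\|\le C\rho$, $\|\Pi\cD^{1/2}\|\le\rho$ and (\ref{dis}). This gives
$$
\|\Pi z\|\le\frac{\|f\|}{2\rho}+\frac{\|z\|}2+C\big(\|f\|\|z\|\big)^{1/2}.
$$
Since $\zeta z=Q\tilde z+hf$ and $d$ is increasing, we also have
$$
\|(I-\Pi)z\|\le\|(I-\Pi)\tilde z\|+\|f\|\le d(\rho)^{-1/2}\big(2\|f\|\|z\|\big)^{1/2}+\|f\| .
$$
Adding the two bounds and using Young's inequality, we get $\|z\|\le C(1+\rho^{-1}+d(\rho)^{-1})\|f\|$. Both $\rho^{-1}$ and $d(\rho)^{-1}$ are at most $1+(\nu\rho^2)^{-1}$, so (2) follows.
\end{proof}

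Given a rate $r$, define $T_\nu\ge1$ and $\lambda_\nu\ge1$ by
$$
\nu\,T_\nu\,r(T_\nu)^2=1,\qquad \lambda_\nu=r(T_\nu).
$$
The number $\lambda_\nu$ is the frequency at which the viscosity takes over from the damping. We require the discretization to be accurate up to this frequency: for a fixed $K\ge1$,
\begin{equation}\label{visc}
h\lambda_\nu\le K,\qquad \eps^2\lambda_\nu\le K\nu .
\end{equation}
We always have $\lambda_\nu\le\nu^{-1/2}$, and $\lambda_\nu=\nu^{-1/(2+\alpha)}$ for $r=r_\alpha$. So (\ref{visc}) holds with $K=1$ if
\begin{equation}\label{suff}
\nu\ge\max\big(h^2,\eps^{4/3}\big)\ \text{ (any rate)},\qquad\text{or}\qquad
\nu\ge\max\big(h^{2+\alpha},\eps^{\frac{4+2\alpha}{3+\alpha}}\big)\ \text{ ($r=r_\alpha$)}.
\end{equation}

\begin{cor}\label{cres}
Assume (\ref{dec}), (\ref{visc}) and one of (H1)--(H3). There are constants $c_2,C_2>0$ such that
\begin{align*}
N(s)&\le C_2T&&\text{if }1\le T\le T_\nu\text{ and }|s|\le c_2\,r(T),\\
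N(s)&\le C_2T_\nu&&\text{if }|s|\le\pi/h .
\end{align*}
\end{cor}

\begin{proof}
Take $c_2=1/(16C_1K)$. In the first case $|s|\le c_2\lambda_\nu\le1/h$, and $\omega=\frac2h\tan\frac{hs}2$ satisfies $|\omega|\le2c_2r(T)$. Lemma \ref{lres}(1) gives $\|(i\omega-G)^{-1}\|\le C_1T$. Moreover
$$
\eps^2|\omega|(1+|\omega|)^2C_1T\le8c_2C_1\eps^2\lambda_\nu^3T_\nu=8c_2C_1\eps^2\lambda_\nu/\nu\le\tfrac12 .
$$
By Lemma \ref{lres}(2), Proposition \ref{pres}(1) applies with $M=3C_1T$. As $\kappa\le C$ and $\nu s^2T\le1$, it gives $N(s)\le CT$. Taking $T=T_\nu$ covers $|s|\le c_2\lambda_\nu$. For the remaining $s$, Proposition \ref{pres}(2) gives $N(s)\le C(1+(\nu\lambda_\nu^2)^{-1})\le CT_\nu$.
\end{proof}

To deduce decay we need some regularity in time of the discrete solution. This is not automatic, because for $\tau=h$ the vector $Lz^0$ need not stay bounded when $z_0\in D(G)$. We shall correct the initial datum with the help of the undamped viscous scheme
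$$
U=Q\cC_0,\qquad \cC_0=(I+\tfrac h2A)(I-\tfrac h2A)^{-1}.
$$
The operator $\cC_0$ is unitary, and $U$ is a function of $A$.

\begin{lem}\label{lcomp}
Let $p\in H_W$ and $q^j=(I-\frac h2A)^{-1}U^jp$. Then
$$
\|S^kp-U^kp\|^2\le\frac h2\sum_{j=0}^{k-1}\|B^*q^j\|^2 .
$$
\end{lem}

\begin{proof}
Put $e^j=S^jp-U^jp$, $\tilde e=\cC S^jp-\cC_0U^jp$ and $y^j=(I-\frac h2G)^{-1}S^jp$. Then $e^{j+1}=Q\tilde e$, $\tilde e-e^j=h(Gy^j-Aq^j)$ and $\tilde e+e^j=2(y^j-q^j)$. Using $\langle Gy^j,q^j\rangle=-\langle y^j,Aq^j\rangle-\langle B^*y^j,B^*q^j\rangle$, we find
$$
\|e^{j+1}\|^2-\|e^j\|^2\le\|\tilde e\|^2-\|e^j\|^2=2h\big(\re\langle B^*y^j,B^*q^j\rangle-\|B^*y^j\|^2\big)\le\frac h2\|B^*q^j\|^2 .
$$
It remains to sum over $j$.
\end{proof}

\begin{lem}\label{lreg}
Assume one of (H1)--(H3), and let $z_0\in D(G)$ with $\|Gz_0\|\le1$. For $t_k\ge1$, the solution of (\ref{sch}) can be written as $z^k=a^k+b^k$ with
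$$
\|a^k\|+\|La^k\|\le C,\qquad \|b^k\|\le C\Big(\eps+h+\sqrt{\nu\log(e/\nu)}\Big).
$$
\end{lem}

\begin{proof}
Let $x=G_W^{-1}PGz_0$. By (\ref{sym}) and (\ref{inv}),
$$
\|z^0-x\|=\|PG^{-1}(I-P)Gz_0\|\le\eps,\qquad \|G_Wx\|\le1,\qquad \|x\|+\|B^*x\|\le C .
$$
The rest of the proof takes place in $H_W$. By (\ref{L}), $Lx+\cD x=Q(I-\frac h2G)^{-1}Gx$ has norm at most $1$. Let $k_0=\lceil1/h\rceil$. It suffices to find $p$ such that
\begin{equation}\label{corr}
\|L(x+p)\|\le C,\qquad \|S^{k_0}p\|\le C\big(h+\sqrt{\nu\log(e/\nu)}\big).
\end{equation}
Indeed, we then take $a^k=S^k(x+p)$ and $b^k=S^k(z^0-x-p)$, and $a^k=z^k-b^k$ is bounded because $\eps\le\|G^{-1}\|$.

Under (H3) we take $p=0$. Otherwise, observe that
$$
U-I=hF(I-\tfrac h2A)^{-1},\qquad F=(I-\tfrac h2\cD)A-\cD .
$$
The operator $F$ is a function of $A$, and its symbol at $i\sigma$ has modulus at least $|\sigma|/2$. Put $q=F^{-1}\cD x\in D(A)$ and $p=(I-\frac h2A)q$. Then $(U-I)p=h\cD x$, so that
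\begin{equation}\label{Lxp}
\|L(x+p)\|\le1+h^{-1}\|(S-U)p\| .
\end{equation}
The vectors $q^j=U^jq$ of Lemma \ref{lcomp} satisfy
\begin{equation}\label{qj}
\|q^j\|\le2\|A^{-1}\cD Q^jx\|,\qquad \|Aq^j\|\le2\|\cD Q^jx\| .
\end{equation}

\emph{Case (H1).} Here $D(G)=D(A)$ and $\|Ax\|\le C$. By (\ref{qj}), $\|q\|\le C\nu$ and $\|Aq\|\le C(\nu/h)^{1/2}$, so $\|p\|\le C\nu^{1/2}$. The resolvent identity gives $(S-U)p=-hQ(I-\frac h2G)^{-1}BB^*q$. Together with (\ref{Lxp}), this proves (\ref{corr}).

\emph{Case (H2).} We first show that
\begin{equation}\label{bes}
\|\min(|A|,\rho)\,x\|\le C\rho^{1/2},\qquad\rho>0 .
\end{equation}
This is clear for $\rho\le1$. For $\rho\ge1$, (\ref{tr}) gives $\|(\rho-A)^{-1}B\|^2=\|B^*(\rho+A)^{-1}\|^2\le K_B/\rho$. Since $Ax=Gx+BB^*x$, we get $\|(\rho-A)^{-1}Ax\|\le C\rho^{-1/2}$. Now (\ref{bes}) follows from $\min(|\sigma|,\rho)\le\sqrt2\,\rho|\sigma|/|\rho-i\sigma|$.

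Fix $j\ge0$ and take $\rho=(\nu t_{j+1})^{-1/2}$. Since $u(1-u)^j\le1/(j+1)$ on $[0,1]$, we have
$$
d(\sigma)\big(1-hd(\sigma)\big)^j\le\min(\nu\sigma^2,1/t_{j+1})=\nu\min(\sigma,\rho)^2,\qquad\sigma\ge0 .
$$
Thus (\ref{qj}), (\ref{bes}) and (\ref{tr}) give
$$
\|q^j\|\le C\nu\rho^{1/2},\qquad \|Aq^j\|\le C\nu\rho^{3/2},\qquad \|B^*q^j\|^2\le C\nu/t_{j+1}.
$$
Lemma \ref{lcomp} with $k=1$ yields $\|(S-U)p\|^2\le C\nu\le Ch^2$. By (\ref{Lxp}), this is the first part of (\ref{corr}). The same lemma with $k=k_0$ yields
$$
\|S^{k_0}p-U^{k_0}p\|^2\le C\nu\sum_{j=1}^{k_0}\frac1j\le C\nu\log(e/\nu).
$$
Finally $\|U^{k_0}p\|\le\|q^{k_0}\|+h\|Aq^{k_0}\|\le C(\nu^{3/4}+h\nu^{1/4})$. This completes the proof of (\ref{corr}).
\end{proof}

We close the section by identifying the limit of the scheme.

\begin{pro}\label{pconv}
Let $W=V$, and consider a sequence of parameters with $h\to0$ and $\nu\to0$. Let $t\ge0$.
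\begin{enumerate}
\item Under any one of (H1)--(H3), $S^{\lfloor t/h\rfloor}\to e^{tG}$ strongly.
\item If $\tau=h$, $\nu\le h$, $\dim Y=1$ and $\kappa\to\infty$, then $S^{\lfloor t/h\rfloor}\to e^{tA}$ strongly.
\end{enumerate}
\end{pro}

\begin{proof}
We use the discrete Trotter--Kato theorem \cite[Chapter 1, Theorem 6.5]{EK}. It states that the contractions $S^{\lfloor t/h\rfloor}$ converge strongly to a contraction semigroup $e^{t\mathcal G}$ if, for each $x\in D(\mathcal G)$, there are vectors $z\to x$ with $Lz\to\mathcal Gx$.

Under (H3), $\cD\to0$ strongly, and (\ref{L}) shows that $Lx\to Gx$ for $x\in D(G)$.

In the other cases, fix $f\in H$. By Proposition \ref{pres}(1) with $s=0$, we may set $z=L^{-1}f$. Then $Gy=f+\cD\tilde z$, whence
\begin{equation}\label{stat}
y=A^{-1}f+A^{-1}\cD\tilde z+A^{-1}BB^*y,\qquad y-z=\tilde z-y=\tfrac h2(f+\cD\tilde z).
\end{equation}
With (\ref{dis}) this gives $\|z\|\le C\|f\|+C(\|f\|\|z\|)^{1/2}$. So $z$ and $\cD^{1/2}\tilde z$ are bounded, $y-z\to0$ and $A^{-1}\cD\tilde z\to0$.

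Under (H1) or (H2), $\kappa\to0$ by (\ref{kap}). Hence $\|G^{-1}\cD^{1/2}\|\to0$ by (\ref{RD}). Thus $y-G^{-1}f=G^{-1}\cD\tilde z\to0$, and $z\to G^{-1}f$. This proves (1).

In case (2), the second identity in (\ref{stat}) shows that $\cD^{1/2}y$ is bounded. Also $\|A^{-1}\cD\|\le(\nu/h)^{1/2}\le1$. Applying $\cD^{1/2}$ to the first identity, we see that $\|\cD^{1/2}A^{-1}BB^*y\|$ is bounded. As $\dim Y=1$, this quantity equals $\kappa^{1/2}\|B^*y\|$. Hence $B^*y\to0$ and $z\to A^{-1}f$.
\end{proof}

\section{Uniform stability via resolvent estimates and main result}

We can now state our main theorem.

\begin{teo}\label{main}
Let $r$ be a rate, let $K\ge1$, and assume one of (H1)--(H3). If (\ref{dec}) holds, there is a constant $C$ such that the solutions of (\ref{sch}) satisfy
\begin{equation}\label{ddec}
E^k\le\frac{C}{r(t_k)^2}\,\|Gz_0\|^2,\qquad k\ge0,\quad z_0\in D(G),
\end{equation}
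uniformly with respect to all $h,\nu\in(0,1]$ and all $W$ that satisfy (\ref{visc}) (and $\nu\le h^2$ in case (H2)). Either condition in (\ref{suff}) is sufficient for (\ref{visc}).

Conversely, suppose that (\ref{ddec}) holds with $W=V$ and a fixed constant along a sequence with $h\to0$ and $\nu\to0$. Then (\ref{dec}) holds.
\end{teo}

For polynomial rates and discretization in time only, this takes the following form.

\begin{cor}\label{cpol}
Assume (\ref{tr}) and let $\alpha>0$. Take $W=V$, $\tau=h$ and $h^{2+\alpha}\le\nu(h)\le h^2$. The estimate
$$
E^k\le C(1+t_k)^{-2/\alpha}\|Gz_0\|^2,\qquad k\ge0,\quad z_0\in D(G),
$$
holds uniformly in $0<h\le1$ if and only if $E(t)\le C'(1+t)^{-2/\alpha}\|Gz_0\|^2$ for all $t\ge0$ and $z_0\in D(G)$, with some constant $C'$.
\end{cor}

When $\cB$ is bounded, $\|Gz_0\|$ is equivalent to the norm of $D(A)$. The choice $\nu=h^2$, $\alpha=2+4\beta$ then gives the conclusion of \cite[Theorem 3.1]{H}.

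The proof of Theorem \ref{main} rests on the following lemma.

\begin{lem}\label{ltau}
Let $M>0$ and $0<\Lambda\le\infty$, and suppose that $N(s)\le M$ for $|s|\le\min(\Lambda,\pi/h)$. If $z=a+b$ and $n$ is an integer with $nh\ge1$, then
$$
\|S^{2n}z\|\le\frac{2M}{nh}\|z\|+\frac4\Lambda\big(\|a\|+\|La\|\big)+2\|b\| .
$$
If $\Lambda=\infty$, only the first term on the right is needed.
\end{lem}

\begin{proof}
For $k\in\mathbb Z$ let $\chi_k=\max(0,1-|k-n|/n)$. Put $u_k=\chi_kS^kz$ for $k\ge0$, and $u_k=0$ for $k<0$. Since $\sum\chi_k^2\ge2n/3$ and $S$ is a contraction,
$$
\|u\|_{\ell^2}\ge\sqrt{2n/3}\;\|S^{2n}z\| .
$$
Let $\hat u(\theta)=\sum_ku_ke^{-ik\theta}$, and equip $[-\pi,\pi]$ with the measure $d\theta/2\pi$. The sequence $u_{k+1}-Su_k=(\chi_{k+1}-\chi_k)S^{k+1}z$ has Fourier transform $(e^{i\theta}-S)\hat u$, and its $\ell^2$ norm is at most $\sqrt{2n}\,\|z\|/n$. By Plancherel's theorem,
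$$
\|\hat u\|_{L^2(|\theta|\le h\Lambda)}\le\sqrt{2n}\,\frac M{nh}\|z\| .
$$
This settles the case $\Lambda=\infty$. Otherwise write $u=u^a+u^b$ according to $z=a+b$. Then $\|u^b\|_{\ell^2}\le\sqrt{2n}\,\|b\|$. The sequence
$$
u^a_{k+1}-u^a_k=(\chi_{k+1}-\chi_k)S^{k+1}a+h\chi_kS^kLa
$$
has $\ell^2$ norm at most $\sqrt{2n}\,h(\|a\|+\|La\|)$. Since $|e^{i\theta}-1|\ge h\Lambda/2$ for $h\Lambda<|\theta|\le\pi$, we obtain
$$
\|\hat u\|_{L^2(|\theta|>h\Lambda)}\le\sqrt{2n}\,\Big(\frac2\Lambda\big(\|a\|+\|La\|\big)+\|b\|\Big).
$$
Adding the two bounds for $\hat u$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The converse follows from Proposition \ref{pconv}(1) and the continuity of $r$. For the direct statement, let $\|Gz_0\|=1$.

We first check that the remainder in Lemma \ref{lreg} satisfies
\begin{equation}\label{bk}
\|b^k\|\le C/\lambda_\nu .
\end{equation}
By (\ref{visc}), $h\le K/\lambda_\nu$ and $\eps^2\le K\nu\le K/\lambda_\nu^2$. A rate grows at most polynomially, so
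$$
\lambda_\nu^2\,\nu\log(e/\nu)=T_\nu^{-1}\log\big(eT_\nu r(T_\nu)^2\big)\le C .
$$
This gives (\ref{bk}).

Put $\mathcal E(t)=\|z^{\lceil t/h\rceil}\|$. This function is nonincreasing and bounded by $\|G^{-1}\|$. Fix $\ell=\max(6,16C_2c_r)$. For $t\ge\ell$, set
$$
T=t/\ell,\qquad k=\lceil t/h\rceil,\qquad n=\lceil t/(4h)\rceil .
$$
Then $T\ge1$, $t_k\ge1$, $nh\ge t/4\ge1$ and $k+2n\le2t/h$. We apply Lemma \ref{ltau} to $z^k=a^k+b^k$ with $M=C_2T$. By Corollary \ref{cres}, we may take $\Lambda=c_2r(T)$ if $T\le T_\nu$, and $\Lambda=\infty$ if $T>T_\nu$. In the first case (\ref{bk}) gives $\|b^k\|\le C/r(T)$. In both cases, therefore,
$$
\mathcal E(2t)\le\|S^{2n}z^k\|\le\frac{8C_2}{\ell}\,\mathcal E(t)+\frac C{r(t/\ell)} .
$$
We multiply by $r(2t)$ and use $r(2t)\le c_rr(t)$ and $r(2t)\le Cr(t/\ell)$. The function $\mathcal H=r\mathcal E$ then satisfies
$$
\mathcal H(2t)\le\tfrac12\mathcal H(t)+C,\qquad t\ge\ell .
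$$
On $[0,2\ell]$ we have $\mathcal H\le r(2\ell)\|G^{-1}\|$. By induction over the intervals $[2^j\ell,2^{j+1}\ell]$, we get $\mathcal H\le\max(r(2\ell)\|G^{-1}\|,2C)$ everywhere. Taking $t=t_k$ gives (\ref{ddec}).
\end{proof}

We now show that neither exponent in the second condition of (\ref{suff}) can be increased. We say that the rate $r_\alpha$ is \emph{exact} if $\|e^{tG}G^{-1}\|$ is $O(t^{-1/\alpha})$ but not $o(t^{-1/\alpha})$.

\begin{teo}\label{opt}
Let $\alpha>0$, $r=r_\alpha$ and $\tau\in\{h,1\}$.
\begin{enumerate}
\item Consider any system that satisfies (\ref{tr}) and for which $r_\alpha$ is exact. If $W=V$ and $\nu(h)=o(h^{2+\alpha})$, then (\ref{ddec}) does not hold uniformly for small $h$.
\item There is a system with bounded $\cB$ that satisfies (\ref{dec}), and there are subspaces $W_n$ with $\eps_n\to0$, with the following property. If $\nu_n=o\big(\eps_n^{(4+2\alpha)/(3+\alpha)}\big)$, then (\ref{ddec}) does not hold uniformly in $n$, whatever the time steps $h_n\in(0,1]$.
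\end{enumerate}
\end{teo}

The proof uses the following theorem of Rozendaal, Seifert and Stahn. For powers $M$ it is due to Borichev and Tomilov \cite{BT}.

\begin{teo}[\cite{RSS}]\label{rss}
Let $G$ generate a bounded semigroup on a Hilbert space and have no spectrum on $i\mathbb R$. Let $M:[0,\infty)\to(0,\infty)$ be continuous and increasing, with $\|(i\omega-G)^{-1}\|\le M(|\omega|)$ for all real $\omega$. Suppose that there are $a,c>0$ such that $M(\lambda s)\ge c\lambda^aM(s)$ for $\lambda,s\ge1$. Then $\|e^{tG}G^{-1}\|=O(1/M^{-1}(t))$ as $t\to\infty$.
\end{teo}

\begin{proof}[Proof of Theorem \ref{opt}]
(1) By Lemma \ref{lres}(1), $G$ has no spectrum on $i\mathbb R$. Suppose that $\|(i\omega-G)^{-1}\|=o(|\omega|^\alpha)$. Then
$$
M(s)=(1+s)^{\alpha/2}\sup_{|\omega|\le s}(1+|\omega|)^{-\alpha/2}\|(i\omega-G)^{-1}\|
$$
is $o(s^\alpha)$, and Theorem \ref{rss} gives $\|e^{tG}G^{-1}\|=o(t^{-1/\alpha})$, which is excluded. Hence there are a constant $C_3$, a sequence $|\omega|\to\infty$ and unit vectors $x=x_\omega\in D(G)$ with
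$$
\|(i\omega-G)x\|\le\delta:=C_3|\omega|^{-\alpha}.
$$
For large $|\omega|$ we have $\|Gx\|\le2|\omega|$ and $\|B^*x\|^2\le\delta$.

Fix $\ell\ge1$. Take $h=\ell/|\omega|$ and $\zeta=(1+ih\omega/2)/(1-ih\omega/2)$. The algebraic identity (\ref{cay}) holds with $\gamma=(1-ih\omega/2)^{-1}$, and $|\gamma|\le2/\ell$. Thus $\|(\zeta-\cC)x\|\le2h\delta/\ell$. Along our sequence $\nu\omega^2=o(\delta)$, and $\kappa\to0$ by (\ref{kap}). So (\ref{key}) gives $\|\cD^{1/2}x\|^2=o(\delta)$. Now
$$
S^kx-\zeta^kx=\sum_{j=0}^{k-1}\zeta^{k-1-j}S^j\big(Q(\cC-\zeta)x-h\zeta\cD x\big).
$$
Since $S^*=\cC^*Q$, we have $h\|\cD^{1/2}g\|^2\le\|g\|^2-\|S^*g\|^2$ for all $g\in H$. Hence $h\sum_j\|\cD^{1/2}S^{*j}g\|^2\le\|g\|^2$. Pairing the last display with $g$ and using the Cauchy--Schwarz inequality, we get
$$
\|S^kx-\zeta^kx\|\le2t_k\delta/\ell+t_k^{1/2}\|\cD^{1/2}x\| .
$$
For $k=\lfloor\ell/(4\delta h)\rfloor$ this gives $\|S^kx\|\ge\frac12-o(1)$. On the other hand, (\ref{ddec}) would give $\|S^kx\|\le C|\omega|t_k^{-1/\alpha}$, and the right side tends to $C(4C_3/\ell)^{1/\alpha}$, with $C$ independent of $\ell$. This is a contradiction for large $\ell$.

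\medskip
(2) Let $(e_n^\pm)_{n\ge1}$ and $(u_n)_{n\ge1}$ be orthonormal bases of $X$ and $Y$. With $\delta_n=n^{-\alpha}$, define
$$
\cA e_n^-=n^2e_n^-,\qquad \cA e_n^+=(n+\delta_n)^2e_n^+,\qquad \cB^*e_n^\pm=\delta_n^{1/2}u_n .
$$

\emph{The continuous system.} The operator $G$ is an orthogonal sum of blocks of dimension four. On the $n$-th block, $\|B^*\|^2=2\delta_n$, the eigenvalues of $A$ are at least $\delta_n$ apart, and each unit eigenvector $\varphi$ of $A$ satisfies $\|B^*\varphi\|^2=\delta_n/2$. Let $z$ belong to this block and let $f=(i\omega-G)z$. Let $z'$ be the component of $z$ for an eigenvalue of $A$ nearest to $i\omega$. Then
$$
\tfrac12\delta_n\|z-z'\|\le\|f\|+(2\delta_n)^{1/2}\|B^*z\|,\qquad \|z'\|\le(2/\delta_n)^{1/2}\|B^*z\|+2\|z-z'\| .
$$
As $\|B^*z\|^2\le\|f\|\|z\|$, we get $\|z\|\le Cn^\alpha\|f\|$. For $n\ge|\omega|+3$ we have $\|z\|\le\|f\|$ directly. Hence $\|(i\omega-G)^{-1}\|\le C(1+|\omega|)^\alpha$, and Theorem \ref{rss} gives (\ref{dec}).

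\emph{The subspaces.} For large $n$, put $m=\lceil n^{(3+\alpha)/2}\rceil$, $\mu=n+\delta_n$ and
$$
\psi=\cos\theta\,e_n^-+\sin\theta\,e_m^-,\qquad \sin^2\theta=\frac{\mu^2-n^2}{m^2-n^2}\le C\frac{n\delta_n}{m^2},\qquad 0<\theta<\frac\pi2 .
$$
Let $W_n$ be spanned by the vectors $e_j^\pm$, $j<m$, with $e_n^-$ replaced by $\psi$. We approximate an element of $D(A)$ by discarding the modes $j\ge m$ and replacing $e_n^-$ by $\psi/\cos\theta$. Since $\|Az\|\le C\|Gz\|$, this shows that
$$
\eps_n\le C\big(m^{-1}+mn^{-2}\tan\theta\big)\le Cn^{-(3+\alpha)/2}.
$$
The assumption on $\nu_n$ therefore gives $\nu_n\mu^2=o(\delta_n)$.

\emph{A slowly decaying discrete solution.} The vectors spanning $W_n$ are orthogonal in both $X$ and $V$, so they are eigenvectors of $\cA_{W_n}$. By the choice of $\theta$, both $\psi$ and $e_n^+$ have the eigenvalue $\mu^2$. Hence
$$
p=\tfrac12\big((i\mu)^{-1}(\psi-e_n^+),\ \psi-e_n^+\big)
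$$
is a unit eigenvector of $A_{W_n}$, and
$$
4\|B^*p\|^2=\delta_n(1-\cos\theta)^2+\delta_m\sin^2\theta=o(\delta_n).
$$
Fix $\ell\ge1$ and let $k=\lfloor\ell n^\alpha/h_n\rfloor$. We have $\|U^kp\|\ge1-t_k\nu_n\mu^2\to1$. Lemma \ref{lcomp} gives $\|S^kp-U^kp\|^2\le t_k\|B^*p\|^2\to0$.

Define $z_0$ like $p$, with $e_n^-$ in place of $\psi$. Then $\|Gz_0\|\le Cn$ and $\|Pz_0-p\|\le\|z_0-p\|\le Cmn^{-1}\sin\theta\to0$. Thus $\|z^k\|\to1$. A uniform estimate (\ref{ddec}) would give $1\le C\ell^{-1/\alpha}$ for every $\ell$, which is impossible.
\end{proof}

\section{Applications}

\subsection{A square membrane damped on a strip}

Let $\Omega=(0,1)^2$ and $0<\xi<1$. Consider
$$
\left\{\begin{aligned}
&u_{tt}-\Delta u+\mathbf 1_{\{x_1<\xi\}}\,u_t=0&&\text{in }\Omega\times(0,\infty),\\
&u=0&&\text{on }\partial\Omega\times(0,\infty).
\end{aligned}\right.
$$
Here $X=Y=L^2(\Omega)$, $V=H_0^1(\Omega)$, and $\cB$ is multiplication by the indicator function of the strip. Stahn \cite{S} proved that the exact decay rate of the energy is $t^{-4/3}$. In our terms, $r_\alpha$ is exact with $\alpha=3/2$.

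Inequality (\ref{obs}) fails here for all $T$ and $\beta$. To see this, take $z_0=(0,\phi(x_1)\sin n\pi x_2)$ with $0\ne\phi\in C_c^\infty(\xi,1)$. The undamped velocity is $\big(g(-\partial_1^2)\phi\big)(x_1)\sin n\pi x_2$, where $g(\mu)=\cos\big(t\sqrt{n^2\pi^2+\mu}\big)$. For $t\le T$ and $\mu\ge0$ we have $|g^{(j)}(\mu)|\le C_{j,T}\,n^{-j}$. By Taylor's formula at $\mu=0$, $g(-\partial_1^2)\phi$ is a combination of derivatives of $\phi$, up to an error $O(n^{-j})$ in $L^2$. These derivatives vanish on the strip. So the left side of (\ref{obs}) is $O(n^{-2j})$ for every $j$, while the right side is at least $cn^{-2-4\beta}$.

Let $W$ be the space of continuous piecewise linear functions vanishing on $\partial\Omega$, for a shape regular family of triangulations of size $\Delta x\le1$. Since $D(G)=(H^2\cap H_0^1)\times H_0^1$, the standard approximation estimates give $\eps\le C\Delta x$. We set $\Delta x=0$ when $W=V$. Theorem \ref{main} under (H1) and Theorem \ref{opt}(1) give the following.

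\begin{pro}
For $\tau=h$, the solutions of (\ref{sch}) satisfy
$$
E^k\le C(1+t_k)^{-4/3}\big(\|w_0\|_{H^2}^2+\|w_1\|_{H^1}^2\big),\qquad (w_0,w_1)\in D(G),
$$
uniformly for $\max\big(h^{7/2},(\Delta x)^{14/9}\big)\le\nu\le1$. For $W=V$ and $\nu=o(h^{7/2})$, this estimate is not uniform.
\end{pro}

\subsection{A string with a pointwise damper}

Consider
$$
\left\{\begin{aligned}
&u_{tt}-u_{xx}+u_t(\xi,t)\,\delta_\xi=0,&&0<x<1,\ t>0,\\
&u(0,t)=u(1,t)=0,&&t>0,
\end{aligned}\right.
$$
where $\delta_\xi$ is the Dirac mass at an irrational point $\xi\in(0,1)$ with bounded partial quotients. Here $X=L^2(0,1)$, $V=H_0^1(0,1)$, $Y=\mathbb C$ and $\cB^*v=v(\xi)$. This operator is unbounded, and (\ref{tr}) holds because $|v(\xi)|^2\le2\|v\|_{L^2}\|v'\|_{L^2}$. The estimate (\ref{dec}) is known with $r=r_2$; see \cite{AHT,CPSST}. Corollary \ref{cpol} therefore applies.

\begin{pro}
For $W=V$ and $\tau=h$, the solutions of (\ref{sch}) satisfy $E^k\le C(1+t_k)^{-1}\|Gz_0\|^2$ for $z_0\in D(G)$, uniformly for $0<h\le1$ and $h^4\le\nu\le h^2$.
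\end{pro}

\subsection{A beam damped by a boundary moment}

Finally, consider
$$
\left\{\begin{aligned}
&u_{tt}+u_{xxxx}=0,&&0<x<1,\ t>0,\\
&u(0,t)=u_x(0,t)=u_{xxx}(1,t)=0,\quad u_{xx}(1,t)=-u_{xt}(1,t),&&t>0 .
\end{aligned}\right.
$$
Now $X=L^2(0,1)$, $V=\{v\in H^2(0,1):v(0)=v'(0)=0\}$, $Y=\mathbb C$ and $\cB^*v=v'(1)$. This system is exponentially stable \cite{CKMWW}, so (\ref{dec}) holds for every rate.

\begin{pro}
Let $W=V$ and $\nu=h^2$. For $\tau=h$, the solutions of (\ref{sch}) converge as $h\to0$ to those of the undamped beam. In particular, (\ref{ddec}) is not uniform for any unbounded rate. For $\tau=1$, (\ref{ddec}) holds uniformly for every rate.
\end{pro}

\begin{proof}
The case $\tau=1$ is Theorem \ref{main} under (H3). For $\tau=h$, the operator $A^{-1}\cD^{1/2}$ equals $h(I+h^3|A|^2)^{-1/2}$ times a unitary operator. Hence
$$
\kappa=h^2\sup_{0\ne v\in V}\frac{|v'(1)|^2}{\|v\|_{L^2}^2+h^3\|v''\|_{L^2}^2}.
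$$
Take $v(x)=\phi(h^{-3/4}(1-x))$, where $\phi$ is smooth on $[0,\infty)$, vanishes on $[\frac12,\infty)$ and satisfies $\phi'(0)=1$. The numerator is $h^{-3/2}$ and the denominator is $Ch^{3/4}$. Thus $\kappa\ge ch^{-1/4}$, and Proposition \ref{pconv}(2) applies.
\end{proof}

\section{Further comments}

\begin{enumerate}
\item For $\tau=h$, Section 4.3 shows that (\ref{tr}) cannot simply be removed. We have not determined the largest class of damping operators for which Corollary \ref{cpol} holds. Note also that in case (H2) the conditions $\nu\le h^2$ and (\ref{visc}) restrict $\eps$ in terms of $h$. The choice $\tau=1$ avoids both restrictions.

\item Theorem \ref{opt}(1) applies to every system that satisfies (\ref{tr}) and has an exact polynomial rate. Theorem \ref{opt}(2) is weaker, since it rests on one example. A particular finite element method may need less viscosity than $\eps^{(4+2\alpha)/(3+\alpha)}$.

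\item The condition $r(2t)\le c_rr(t)$ is used in (\ref{bk}) and in the final iteration. Decay faster than every power is therefore covered only through the polynomial bounds that it implies.

\item Our proof relies on the Fourier transform in time, and hence on linearity. It does not answer the question on semilinear equations raised in \cite[Section 5]{H}.
\end{enumerate}

\end{document}
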